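\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\newcommand{\tran}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Echo Feedback for Global Voltage Synchronization of Linear RLC Power Networks Without Communication Links or a Shared Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a lossy power network can be brought to its synchronous orbit from every initial condition by generators that have no communication links, no shared clock, no network model, and no knowledge of the steady-state angles. We give a positive answer for balanced linear RLC networks with lossy lines and shunts, of any size, topology, $R/X$ ratios, and loading. The actuator is an unconstrained current injection at each generator terminal. One generator is the slack, and the local setpoints must determine a unique steady state with nonzero terminal voltages. Each controller emits a pilot with its own modulation frequency and echoes its voltage mismatch in negative sequence. Reciprocity cancels the phase shift of the round trip, and the pilots die out with the mismatch. For a sufficiently small gain, we prove global convergence of the network voltages and currents when measurements are exact and the local oscillators have equal frequencies but arbitrary phases. A global error bound holds under measurement noise and small frequency drift. Without disturbances, a slowly decreasing gain gives one law that works on all these networks with no tuning. If the setpoints come from a steady state of the uncontrolled system and each machine satisfies a single-machine condition, then, from almost every initial state, the rotors also converge and the injections vanish.
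\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} aim of this paper is to synchronize a lossy power network globally, using only what each generator knows about its own terminal. The difficulty is that a generator is a power source whose orientation is one of its states. Jiang~\cite{jiang} makes this precise: a synchronous generator (SG) that exports real power is not shifted passive with respect to a uniformly rotating reference, because a phase-shifted copy of its steady state violates the dissipation inequality. Passivity of the network therefore does not by itself align the angles. The remedy in~\cite{jiang} is a current injection at each terminal, computed from the broadcast rotor angle of one machine and the exact steady-state angle differences. It gives local orbital stability when the machines absorb reactive power, satisfy a dissipativity condition, and jointly satisfy a network-wide inequality.

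Other approaches either supply the missing phase information or restrict the network. Passivity-based designs such as~\cite{strehle} work in a common rotating frame, and hence need synchronized clocks. Without clocks, global results are known for one SG on an infinite bus~\cite{barabanov,natarajan} and for lossless networks with static lines~\cite{schiffer}. The closest result for lossy dynamic lines is dispatchable virtual oscillator control~\cite{colombino,gross}. It achieves almost global stability from local power and voltage setpoints, provided that the lines share one $R/X$ ratio and the network is not too heavily loaded.

A recent group of studies develops decentralized small-signal certificates. These cover networks with a uniform $R/X$ ratio~\cite{haberle}, loaded lossless networks~\cite{wang}, and networks whose ratios lie in a certified range~\cite{vorobev}. The framework of~\cite{hallinan} admits general line models, although its case study needs a centralized check at the lowest frequencies. We know of no law without links or a shared clock for which global convergence has been proved on general lossy networks at general operating points.

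We construct such a law with the actuator of~\cite{jiang}. As the first result, we prove global convergence of the network state for every sufficiently small gain, together with a global error bound under noise and small oscillator drift (Theorem~\ref{thm_fixed}). The network may be any balanced linear RLC network with lossy lines and shunts. The local setpoints need only determine a unique steady state with nonzero terminal voltages. The prior coordination consists of a nominal frequency, common design constants, the choice of a slack generator, and a distinct tag number for each generator.

As the second result, we remove the dependence of the gain on the network. If each controller slowly decreases its own gain, then in the absence of disturbances the same law works on all these networks (Theorem~\ref{thm_universal}). For a steady state of the uncontrolled system, a condition on each machine alone then gives almost global convergence of the full multimachine model, with vanishing injections (Corollary~\ref{cor}).

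These results have a price. Our injection cancels the whole stator current, which is a stronger use of the actuator than in~\cite{jiang}. Nonlinear loads are not allowed at buses without a controller. Convergence may be very slow. The controllers also do exchange information, but they do so through the power lines, by signals that vanish in the steady state.

Our approach rests on the following observation. A signal that travels from bus $i$ to bus $l$ is multiplied by an unknown complex number $H_{li}$. If bus $l$ returns it in negative sequence, it is multiplied on the way back by $H_{il}^*$. By reciprocity the product is $|H_{il}|^2$. Round trips thus couple the local phase references with nonnegative weights, whatever the line parameters are. Once the references agree, the same echo applies the adjoint of the network to the mismatch, and the controllers perform a gradient descent. The main technical step is to show that pilots driven only by the local mismatch remain comparable to the error of the \emph{entire} network.

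Several ingredients are borrowed. Computing gradients with an adjoint network goes back to Director and Rohrer~\cite{director}, and a reciprocal medium was used for this purpose in~\cite{hermans}. Cancelling a channel phase over a round trip is the principle of retrodirective arrays~\cite{pon} and of round-trip carrier synchronization~\cite{brown}. Inverters were coordinated by injected signals in~\cite{tuladhar}. Distinct dither frequencies are standard in extremum seeking~\cite{frihauf}, and excitation that vanishes with the error appears in adaptive regulation~\cite{kreisselmeier}. Our estimates follow the method of averaging~\cite{sanders}. We prove them directly because they must be uniform in the size of the error.

Section~\ref{sec_setup} gives the model and the synchronous orbit. Section~\ref{sec_echo} defines the feedback and derives its averaged behavior. Section~\ref{sec_main} proves the convergence results. Section~\ref{sec_examples} contains two examples, and Section~\ref{sec_concl} concludes.

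\section{Problem Setup}\label{sec_setup}

\subsection{Notation}

Balanced three-phase quantities are complex space vectors in the stationary frame, in per unit. Thus $e^{j\bar\omega t}$ is a positive-sequence signal and $e^{-j\bar\omega t}$ is a negative-sequence signal. We write $(\cdot)^\tran$ for the transpose, $(\cdot)^*$ for the conjugate transpose, and $\langle x,y\rangle=\operatorname{Re}\{x^*y\}$. The symbol $H_{il}^*$ is the conjugate of the entry $H_{il}$. Bars mark steady-state values. The norm $\|\cdot\|$ is Euclidean or induced by it, and $\mathbb S^1$ is the unit circle. Dropping a bus index gives the stacked vector, as in $V=\col(V_i)$. Differential inequalities hold almost everywhere.

\subsection{Dynamical Model}

There are $g\ge2$ SGs. As in~\cite{jiang}, each is described by
\begin{equation}\label{E:SG}
\begin{gathered}
J_i\dot\omega_i=-D_i\omega_i+T_{m,i}+\langle I_i,j\lambda_i\xi_i\rangle,\qquad \dot\xi_i=j\omega_i\xi_i,\\
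L_i\dot I_i=-R_iI_i-j\lambda_i\omega_i\xi_i+V_i,
\end{gathered}
\end{equation}
with positive constant parameters. Here $\xi_i\in\mathbb S^1$ is the rotor position, $I_i$ is the current into the machine, and $V_i$ is the terminal voltage.

The network consists of $R$--$L$ lines, which may end at ground, and a capacitance and a conductance from every bus to ground. It may have any number of buses without generators. Linear loads are included among these elements. Let $X$ stack the line currents and bus voltages, and let $\gamma_i$ be the controlled current injected at generator bus $i$. In port-Hamiltonian form~\cite{fiaz},
\begin{equation}\label{E:net}
\boldsymbol\Lambda\dot X=-(\mathbf R+\mathbf S)X+\mathbf B(\gamma-I),\qquad V=\mathbf B^\tran X,\qquad
\mathbf S=\begin{bmatrix}0&-\mathbf N^\tran\\ \mathbf N&0\end{bmatrix}.
\end{equation}
The positive diagonal matrix $\boldsymbol\Lambda$ holds the inductances and capacitances, and the positive diagonal matrix $\mathbf R$ holds the resistances and conductances. The matrix $\mathbf N$ is the incidence matrix, and $\mathbf B$ selects the generator buses. Fix $\mu>0$ with $\mathbf R\succeq\mu\boldsymbol\Lambda$.

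Let $\bar\omega>0$ be the nominal frequency. The bus admittance matrix at $\bar\omega$ is symmetric and has a positive definite Hermitian part. Its Schur complement $\mathbf Y\in\mathbb C^{g\times g}$ onto the generator buses therefore exists and has the same two properties. The identity $\mathbf Y=\mathbf Y^\tran$ is called reciprocity.

\subsection{The Synchronous Orbit}

Fix a conductance $G_0>0$. Generator $1$ is the slack. In the steady state it is to act as a source of magnitude $\bar E_1>0$ behind $G_0$. Each generator $i\ge2$ chooses a number $y_i\in\mathbb C\setminus\{G_0\}$ and is to draw the current $y_iV_i$. This prescribes its complex power per squared voltage, and it exports real power if $\operatorname{Re}y_i<0$. The terminal phasors must then solve
\begin{equation}\label{E:flow}
\big(\mathbf Y+\diag(G_0,y_2,\ldots,y_g)\big)\bar V=\col(G_0\bar E_1,0,\ldots,0).
\end{equation}

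\begin{assumption}\label{ass_unique}
Equation \eqref{E:flow} has a unique solution, and $\bar V_i\ne0$ for every $i$.
\end{assumption}

Let $\bar I\coloneqq-\mathbf Y\bar V$, and let $\bar X$ be the corresponding phasor of the network state. The synchronous orbit is $\Gamma\coloneqq\{\zeta\bar X\mid\zeta\in\mathbb S^1\}$.

\begin{remark}\label{rem_orbit}
Suppose that a synchronous steady state of \eqref{E:SG}, \eqref{E:net} with $\gamma=0$ and nonzero terminal voltages is given, as in~\cite{jiang}. Set $y_i=\bar I_i/\bar V_i$ for all $i$, take $G_0$ different from every $y_i$, and set $\bar E_1=|\bar V_1||1-y_1/G_0|$. These setpoints depend only on local powers and voltage magnitudes. Up to a rotation, the given steady state solves \eqref{E:flow}. Assumption~\ref{ass_unique} holds if and only if
\begin{equation}\label{E:tree}
\sum_{\mathcal T}\ \prod_{\{i,l\}\in\mathcal T}Y_{il}\bar V_i\bar V_l\ne0,
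\end{equation}
where $\mathcal T$ ranges over the spanning trees of the graph with edges $Y_{il}\ne0$. This is always true if the graph is a tree. If the graph is connected, it is true for all $\bar V$ outside a proper complex algebraic set.
\end{remark}

\begin{IEEEproof}
The matrix $\mathbf Y+\diag(y_i)$ annihilates $\bar V$. Hence the determinant in \eqref{E:flow} is $G_0-y_1$ times the $(1,1)$ cofactor of this matrix. Multiplying the matrix on both sides by $\diag(\bar V_i)$ gives the Laplacian with weights $-Y_{il}\bar V_i\bar V_l$, so \eqref{E:tree} follows from the matrix-tree theorem. For the last claim, choose real numbers $t_i$ such that the edge weights $t_i+t_l$ are distinct. The spanning tree of maximum weight is unique, so no other tree has its degree sequence. Its monomial in \eqref{E:tree} cannot cancel.
\end{IEEEproof}

\section{Echo Feedback}\label{sec_echo}

\subsection{Definition of the Feedback}

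Choose distinct positive tags $\nu_1,\ldots,\nu_g$. Independent draws from a continuous distribution will do. Choose also a constant $\rho\ge0$. Set
\[
k_1=1,\quad P_1=0,\qquad\text{and}\qquad k_i=\frac{G_0}{G_0-y_i},\quad P_i=1\quad(i\ge2).
\]
Controller $i$ has a gain $\eps_i>0$ and two free-running oscillators with arbitrary initial phases,
\begin{equation}\label{E:osc}
\dot\zeta_i=j\bar\omega\zeta_i,\quad\zeta_i\in\mathbb S^1,\qquad\dot\psi_i=\nu_i\eps_i .
\end{equation}
Its other states are a phasor $w_i\in\mathbb C$, a pilot amplitude $\sigma_i\ge0$, and a reference $u_i$ in the closed unit disc. It forms the \emph{mismatch} and the \emph{echo}
\begin{equation}\label{E:echo}
e_i=V_i-k_i\zeta_iw_i,\qquad z_i=\tfrac12(u_i\zeta_i^2)^*e_i,
\end{equation}
and injects
\begin{equation}\label{E:gamma}
\gamma_i=I_i+G_0(E_i-V_i),\qquad
E_i=\zeta_i\big(P_iw_i+(1-P_i)\bar E_1+\sigma_i\cos\psi_i\big)+z_i .
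\end{equation}
The states evolve according to
\begin{subequations}\label{E:law}
\begin{align}
\dot w_i&=-\eps_i^2u_i\zeta_i(P_ie_i-k_i^*z_i),\label{E:w}\\
\dot\sigma_i&=\eps_i^2\big(\tfrac14|e_i|-\sigma_i\big),\label{E:sigma}\\
\dot u_i&=\eps_i^2\sigma_i\,\frac{(1-|u_i|^2)(\zeta_ie_i)^*\cos\psi_i-\sigma_iu_i}{\sigma_i^2+\rho^2+\eps_i^2|e_i|^2}\quad(i\ge2),\qquad u_1\equiv1.\label{E:u}
\end{align}
\end{subequations}
If $\rho=0$, we require $\sigma_i(0)>0$.

The constraints on $u_i$ and $\sigma_i$ are forward invariant, and the vector field is locally Lipschitz on the resulting state space. It grows at most linearly in $(X,w,\sigma)$, so solutions exist for all $t\ge0$. Since \eqref{E:gamma} cancels $I_i$, the network and the controllers form a closed system that drives the machines. A nonlinear load at a generator bus can be cancelled in the same way.

We allow two disturbances, both measurable in time. Controller $i$ may read $V_i+n_i(t)$ in place of $V_i$, and $\zeta_i$ may rotate at the frequency $\bar\omega+\Delta_i(t)$. Throughout this section, $\eps\in(0,\frac14]$ is a constant such that
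\begin{equation}\label{E:tol}
|\eps_i(t)-\eps|\le\eps^2,\qquad\Delta\coloneqq\sup_{i,t}|\Delta_i(t)|\le\eps^3,\qquad
d\coloneqq\frac{\sup_t\|n(t)\|}{\eps}+\frac{\Delta}{\eps^3}<\infty .
\end{equation}
The positive constants $c$ and $C$, and those hidden in $O(\cdot)$, may change from line to line. They depend only on the network, $\bar\omega$, $G_0$, the setpoints, and the tags. They do not depend on $\eps$, $\rho$, the disturbances, or the initial state. The same applies to the threshold in ``$\eps$ sufficiently small.''

\subsection{Response of the Network}

For odd integers $p$, define
\[
\mathbf F\coloneqq\mathbf R+\mathbf S+G_0\mathbf B\mathbf B^\tran,\qquad
\mathbf T_p\coloneqq G_0(jp\bar\omega\boldsymbol\Lambda+\mathbf F)^{-1}\mathbf B,\qquad
\mathbf H_p\coloneqq\mathbf B^\tran\mathbf T_p .
\]
Let $\mathbf H\coloneqq\mathbf H_1$, $\mathbf K\coloneqq\diag(k_i)$, $\mathbf P\coloneqq\diag(P_i)$, and $\mathbf M\coloneqq\mathbf H\mathbf P-\mathbf K$. Assumption~\ref{ass_unique} is in force from now on.

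\begin{lemma}\label{lem_basic}
We have $\|\mathbf H_p\|\le1$, $\sup_p\|\mathbf T_p\|<\infty$, $\mathbf H=\mathbf H^\tran$, and $\mathbf H_{-1}=\mathbf H^*$. The matrix $\mathbf M$ is nonsingular, and the graph with edges $H_{il}\ne0$ is connected.
\end{lemma}

\begin{IEEEproof}
For $X=\mathbf T_px$, the power balance
$X^*\mathbf RX+G_0\|\mathbf H_px\|^2=G_0\langle\mathbf H_px,x\rangle$
gives both bounds. The phasor $V=\mathbf Hx$ satisfies $\mathbf YV=G_0(x-V)$. Hence $\mathbf H=G_0(G_0\mathbf I+\mathbf Y)^{-1}$, which is symmetric. The matrices in \eqref{E:net} are real, so $\mathbf H_{-1}$ is the entrywise conjugate of $\mathbf H$, which is $\mathbf H^*$.

If $\mathbf Mx=0$, then $\mathbf H\mathbf Px=\mathbf Kx$ solves \eqref{E:flow} with a zero right-hand side, so $x=0$. If the graph were disconnected, then $\mathbf H$ and $\mathbf Y$ would be block diagonal. Equation \eqref{E:flow} would then force $\bar V_i=0$ on a block that does not contain bus $1$.
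\end{IEEEproof}

For the analysis only, we refer all phases to $\zeta\coloneqq\zeta_1$. Define
\[
b_i\coloneqq\zeta_i/\zeta,\qquad a_i\coloneqq b_i^2u_i,\qquad v_i\coloneqq b_iw_i-\bar V_i/k_i,\qquad
\pi_i\coloneqq\sigma_ib_i\cos\psi_i,
\]
and $\mathbf A\coloneqq\diag(a_i)$. Note that $a_1=1$. With $\bar E\coloneqq\bar V-\bar I/G_0$, we have $\bar X=\mathbf T_1\bar E$ and
\begin{equation}\label{E:frame}
E=\zeta(\bar E+\mathbf Pv+\pi)+z,\qquad z=\tfrac12\zeta^{-2}\mathbf A^*e,\qquad
e=\mathbf B^\tran(X-\zeta\bar X)-\zeta\mathbf Kv+n.
\end{equation}

Each echo lowers the frequency by $2\bar\omega$. The harmonics of the source and of the mismatch are therefore generated by the recursion
\begin{equation}\label{E:harm}
\begin{aligned}
x^{(0)}&=\mathbf Pv+\pi,& e^{(0)}&=\mathbf Mv+\mathbf H\pi,\\
x^{(h)}&=\tfrac12\mathbf A^*e^{(h-1)},& e^{(h)}&=\mathbf H_{1-2h}\,x^{(h)}\qquad(h\ge1).
\end{aligned}
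\end{equation}
For $h\ge1$, both vectors have norm at most $2^{-h}\|e^{(0)}\|$. Define the network transient $\eta$ by
\[
X=\zeta\bar X+\sum_{h\ge0}\zeta^{1-2h}\mathbf T_{1-2h}x^{(h)}+\eta .
\]
Then \eqref{E:frame} gives the exact expansions
\begin{equation}\label{E:expand}
e=\sum_{h\ge0}\zeta^{1-2h}e^{(h)}+\mathbf B^\tran\eta+n,\qquad
z=\sum_{h\ge1}\zeta^{1-2h}x^{(h)}+\tfrac12\zeta^{-2}\mathbf A^*(\mathbf B^\tran\eta+n).
\end{equation}
We measure the slow error, the fast error, and the total error by
\begin{equation}\label{E:sizes}
m\coloneqq\|v\|+\|\sigma\|,\qquad f\coloneqq(\eta^*\boldsymbol\Lambda\eta)^{1/2},\qquad
r\coloneqq\|X-\zeta_1\bar X\|+m .
\end{equation}
They satisfy $c(m+f)\le r\le C(m+f)$.

\begin{lemma}[Energy balance for the transient]\label{lem_fast}
There is a constant $C_0$ such that, along every solution,
\begin{gather}
\dot f\le-\mu f+C_0\eps(m+f+d),\qquad\|\dot v\|+\|\dot\sigma\|\le C_0\eps^2(m+f+d),\label{E:fast}\\
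\|\dot x^{(h)}\|+\|\dot e^{(h)}\|\le C_0(h+1)2^{-h}\eps(m+f+d).\label{E:rates}
\end{gather}
\end{lemma}

Appendix~\ref{app_fast} contains the proof. Set $C_1\coloneqq8C_0/\mu$.

\begin{definition}
A solution is \emph{settled} on an interval if $m>0$, $d\le m$, and $f\le2C_1\eps m$ there.
\end{definition}

\subsection{Averaged Dynamics}

Let $\tau\coloneqq\eps^2t$ be the slow time, and let a prime denote $d/d\tau$. On a settled interval, $\|e\|=O(m)$ and $\|v'\|+\|\sigma'\|=O(m)$. Hence $m$ changes by at most a constant factor per unit of slow time.

On such an interval, we write $F\simeq G$ if $\int(F-G)\,d\tau=O(\eps m)$ over every subinterval of length at most one. Integration by parts shows that, if $F\simeq G$ and $|\phi|+|\phi'|\le B$ on the subinterval, then
\begin{equation}\label{E:mult}
\int\phi\,(F-G)\,d\tau=O(\eps Bm).
\end{equation}
Define the nonnegative matrix $\mathbf W$ by $W_{il}\coloneqq\frac14|H_{il}|^2$.

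\begin{lemma}[Demodulation]\label{lem_demod}
On a settled interval,
\begin{equation}\label{E:oneway}
\zeta^*e\simeq\mathbf Mv,\qquad\zeta^*e_i\,b_l^*\cos\psi_l\simeq\tfrac12H_{il}\sigma_l .
\end{equation}
If in addition $a'=O(1)$, then
\begin{equation}\label{E:round}
b_i(\zeta e_i)^*\cos\psi_i\simeq\sigma_i(\mathbf Wa)_i,\qquad
\zeta(\mathbf Pe-\mathbf K^*z)\simeq\tfrac12\mathbf M^*\mathbf A^*\mathbf Mv .
\end{equation}
\end{lemma}

Appendix~\ref{app_demod} contains the proof. The remainders in \eqref{E:round} scale with the error $m$ of the whole network, whereas the useful signal at bus $i$ scales with its own pilot $\sigma_i$. The next lemma shows that the two are comparable, whatever the references are.

\begin{lemma}[Spreading of the pilots]\label{lem_spread}
Let $\eps$ be sufficiently small. If the solution is settled on $[\tau-g,\tau]$, then $\sigma_i(\tau)\ge c\,m(\tau)$ for every $i$.
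\end{lemma}

\begin{IEEEproof}
Let $\tau_0=\tau-g$ and $m_0=m(\tau_0)$. On the whole interval, $m$ is comparable to $m_0$. By \eqref{E:sigma} and \eqref{E:tol}, $\sigma_i'\ge\frac18|e_i|-2\sigma_i$. Thus, on each unit subinterval $[s,s+1]$,
\begin{equation}\label{E:lower}
\min_{[s,s+1]}\sigma_i\ge c\,\sigma_i(s),\qquad\sigma_i(s+1)\ge c\int_s^{s+1}|e_i| .
\end{equation}

\emph{Step 1 (One pilot is large).}
We claim that $\sigma_l(\tau_0+1)\ge cm_0$ for some $l$. If $\|\sigma(\tau_0)\|\ge m_0/2$, this follows from \eqref{E:lower}. Otherwise $\|v(\tau_0)\|\ge m_0/2$, so $\|\mathbf Mv(\tau_0)\|\ge cm_0$ by Lemma~\ref{lem_basic}. For $\theta\in(0,1]$, the first relation in \eqref{E:oneway} gives
\[
\int_{\tau_0}^{\tau_0+\theta}\|e\|\ge(c\theta-C\theta^2-C\eps)m_0 .
\]
Fix $\theta$ small, and then take $\eps$ small. The claim follows from \eqref{E:lower}.

\emph{Step 2 (A large pilot excites its neighbors).}
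The second relation in \eqref{E:oneway} and \eqref{E:lower} give
\[
\sigma_i(s+1)\ge c|H_{il}|\,\sigma_l(s)-C\eps m_0 .
\]
By Lemma~\ref{lem_basic}, every bus is joined to the bus of Step 1 by a path of at most $g-1$ edges. Apply this inequality along the path, and the first inequality in \eqref{E:lower} for the remaining time. This gives $\sigma_i(\tau)\ge(c-C\eps)m_0$.
\end{IEEEproof}

On the set of vectors with $a_1=1$ and $|a_i|\le1$, define the map
\[
\Phi_1(a)\coloneqq1,\qquad\Phi_i(a)\coloneqq(1-|a_i|^2)(\mathbf Wa)_i\quad(i\ge2).
\]

\begin{lemma}[Common phase reference]\label{lem_fixed}
The map $\Phi$ is a contraction with constant $\frac34$ in the maximum norm. All entries of its fixed point $a^\circ$ are real and positive.
\end{lemma}

\begin{IEEEproof}
Since $\|\mathbf H\|\le1$, the row sums of $\mathbf W$ are at most $\frac14$. Hence $\Phi$ maps the set into itself, with Lipschitz constant at most $\frac14+2\cdot\frac14$. It preserves the closed subset of vectors with entries in $[0,1]$, so $a^\circ$ lies in this subset. If $a_i^\circ=0$, then $(\mathbf Wa^\circ)_i=0$, and so $a_l^\circ=0$ for every neighbor $l$. By connectivity, this contradicts $a_1^\circ=1$.
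\end{IEEEproof}

Define the reference error and the adaptation rate by
\[
q\coloneqq\max_i|a_i-a_i^\circ|\le2,\qquad\alpha\coloneqq\frac{m^2}{m^2+\rho^2}.
\]

\begin{proposition}[One unit of slow time]\label{prop_step}
There are a constant $\kappa\in(0,1)$ and a norm $\hat m$ of $(v,\sigma)$, both independent of $\eps$ and $\rho$, such that the following holds for sufficiently small $\eps$. Suppose that the solution is settled on $[\tau_0-g,\tau_0+1]$, and that either $\Delta=0$ or $m\ge\rho$ there. Then
\begin{align}
q(\tau_0+1)&\le\big(1-c\,\alpha(\tau_0)\big)q(\tau_0)+C\eps\,\alpha(\tau_0),\label{E:rec_q}\\
\hat m(\tau_0+1)&\le\big(\kappa+Cq(\tau_0)+C\eps\big)\hat m(\tau_0).\label{E:rec_m}
\end{align}
\end{proposition}

\begin{IEEEproof}
We work on $[\tau_0,\tau_0+1]$ and write $m_0,q_0,\alpha_0$ for the values at $\tau_0$.

\emph{Step 1 (References).}
Let $\beta_i\coloneqq\sigma_i/(\sigma_i^2+\rho^2)$. By Lemma~\ref{lem_spread}, $\sigma_i$ is comparable to $m_0$, so $|\sigma_i'|+|e_i|=O(\sigma_i)$. It follows that
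\[
c\alpha_0\le\beta_i\sigma_i\le C\alpha_0,\qquad\beta_i+|\beta_i'|=O(\alpha_0/m_0).
\]
In \eqref{E:u}, dropping $\eps_i^2|e_i|^2$ from the denominator and replacing $\eps_i$ by $\eps$ causes a relative error $O(\eps)$. The drift of $b_i$ adds at most $4\Delta/\eps^2\le4\eps$ to $|a_i'|$. This term is absent if $\Delta=0$, and it is $O(\eps\alpha_0)$ if $m\ge\rho$. Hence, for $i\ge2$,
\[
a_i'=\beta_i\big[(1-|a_i|^2)\,b_i(\zeta e_i)^*\cos\psi_i-\sigma_ia_i\big]+O(\eps\alpha_0).
\]
In particular $a'=O(1)$, so \eqref{E:round} applies. By \eqref{E:mult}, $a=\hat a+O(\eps\alpha_0)$, where
\[
\hat a_i'=\beta_i\sigma_i\big(\Phi_i(a)-a_i\big),\qquad\hat a(\tau_0)=a(\tau_0).
\]
Let $\hat q\coloneqq\max_i|\hat a_i-a_i^\circ|$. Evaluating the derivative at a maximizing index and using Lemma~\ref{lem_fixed}, we obtain
\[
\hat q'\le\beta_i\sigma_i\big(\tfrac34\hat q-\hat q+C\eps\big)\le-c\alpha_0\hat q+C\eps\alpha_0 .
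\]
Since $\alpha_0\le1$, integration gives \eqref{E:rec_q} with some $c\in(0,1)$. It also gives $q\le q_0+C\eps$ on the interval.

\emph{Step 2 (Phasors).}
By \eqref{E:w}, $v'=-\mathbf A\zeta(\mathbf Pe-\mathbf K^*z)+O(\eps m)$. The remainder includes the drift term, which is $O(\Delta(1+m)/\eps^2)=O(\eps(d+m))$. By \eqref{E:round} and \eqref{E:mult},
\[
v'\simeq-\tfrac12\mathbf A\mathbf M^*\mathbf A^*\mathbf Mv=-\mathbf Lv+O(qm),\qquad
\mathbf L\coloneqq\tfrac12\mathbf A^\circ\mathbf M^*\mathbf A^\circ\mathbf M,
\]
where $\mathbf A^\circ\coloneqq\diag(a_i^\circ)\succ0$. Variation of constants and \eqref{E:mult} yield
\begin{equation}\label{E:duhamel}
v(\tau)=\exp\big(-(\tau-\tau_0)\mathbf L\big)v(\tau_0)+O\big((q_0+\eps)m_0\big).
\end{equation}
Since $\mathbf M$ is nonsingular, $\mathbf L$ is self-adjoint and positive definite for the norm $\|v\|_\circ^2\coloneqq\sum_i|v_i|^2/a_i^\circ$. Hence $\exp(-\mathbf L)$ has norm $\kappa_0<1$ with respect to it.

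\emph{Step 3 (Pilots).}
By \eqref{E:harm} and \eqref{E:expand}, $\|e\|\le2\|\mathbf Mv\|+2\|\sigma\|+C\eps m$. Then \eqref{E:sigma} gives
\[
\|\sigma\|'\le-\tfrac12\|\sigma\|+\tfrac12\|\mathbf Mv\|+C\eps m .
\]
Together with \eqref{E:duhamel}, this gives, for some constant $C_2$,
\[
\|\sigma(\tau_0+1)\|\le\exp(-\tfrac12)\|\sigma(\tau_0)\|+C_2\|v(\tau_0)\|_\circ+O\big((q_0+\eps)m_0\big).
\]
Choose $\theta>0$ with $\kappa_0+\theta C_2<1$. Then \eqref{E:rec_m} holds with $\hat m\coloneqq\|v\|_\circ+\theta\|\sigma\|$ and $\kappa\coloneqq\max\{\kappa_0+\theta C_2,\exp(-\frac12)\}$.
\end{IEEEproof}

\section{Global Convergence of Multimachine Systems}\label{sec_main}

\subsection{Network Convergence with a Fixed Gain}

Recall from \eqref{E:sizes} that $r$ bounds the distance from the network state to $\Gamma$, the phasor errors, and the pilot amplitudes.

\begin{theorem}\label{thm_fixed}
Consider the network \eqref{E:net} with the feedback \eqref{E:osc}--\eqref{E:law}, distinct positive tags, and setpoints that satisfy Assumption~\ref{ass_unique}. There exist $\eps_0,c,C>0$, depending on these data, such that the following statements hold for all $\eps\in(0,\eps_0]$, all $\rho\ge0$, all gains and disturbances satisfying \eqref{E:tol}, and every initial state (with all $\sigma_i(0)>0$ if $\rho=0$).
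\begin{enumerate}
\item[(a)] For all $t\ge0$,
\begin{equation}\label{E:ISS}
r(t)\le C\exp(-c\eps^2t)\,r(0)+C\Big(\rho+\frac{\sup_s\|n(s)\|}{\eps}+\frac{\Delta}{\eps^3}\Big).
\end{equation}
\item[(b)] If $n\equiv0$ and $\Delta=0$, then $r(t)\to0$. In particular, $X(t)-\zeta_1(t)\bar X\to0$, and all pilots and echoes tend to zero.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $N\coloneqq\max\{m,\ f/(C_1\eps)\}$, so that $r\le CN$.

\emph{Step 1 (Reaching the settled regime).}
Consider an interval on which $N>d$. Whenever $f\ge C_1\eps m$, both $m$ and $d$ are at most $f/(C_1\eps)$. For $C_0\eps\le\mu/4$, Lemma~\ref{lem_fast} then gives
\begin{equation}\label{E:fdecay}
\dot f\le-\tfrac12\mu f .
\end{equation}
If also $f\le2C_1\eps m$, then $|\dot m|\le C\eps^2m$, so $f/m$ is decreasing. Hence the inequality $f\le C_1\eps m$, once reached, is preserved. The interval thus splits into two parts, either of which may be empty. On the initial part, $N=f/(C_1\eps)$ decays at the rate $\mu/2$. On the final part, the solution is settled and $N=m$.

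\emph{Step 2 (Decay above the threshold).}
Suppose that $N>\rho+d$ on $(t_1,t_2]$. On the settled part we have $\alpha\ge\frac12$. Discard its first $g$ units of slow time, and let the subscript $k$ denote samples at the subsequent unit steps. With a suitable constant $C_3$, inequality \eqref{E:rec_q} becomes
\begin{equation}\label{E:rec_q2}
q_{k+1}-C_3\eps\le(1-c\alpha_k)(q_k-C_3\eps).
\end{equation}
Therefore $q_k\le2(1-c/2)^k+C_3\eps$. For small $\eps_0$, there is a constant $k_0$ such that the factor in \eqref{E:rec_m} is at most $(1+\kappa)/2$ for all $k\ge k_0$. Before that time, and between samples, $m$ grows by at most a constant factor. Together with Step 1, this shows that
\[
N(t_2)\le C\exp\big(-c\eps^2(t_2-t_1)\big)N(t_1).
\]
Given $t\ge t_0$, apply this from the last time in $[t_0,t]$ at which $N\le\rho+d$, or from $t_0$ if there is no such time. We obtain
\begin{equation}\label{E:Nbound}
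N(t)\le C\exp\big(-c\eps^2(t-t_0)\big)N(t_0)+C(\rho+d).
\end{equation}

\emph{Step 3 (Initial transient).}
Take $t_0=\mu^{-1}\ln(1/\eps)$. By \eqref{E:fast}, $m+f+d$ grows at a relative rate of at most $C\eps$. Since $\eps t_0$ is bounded, $m+f+d\le C(r(0)+d)$ on $[0,t_0]$. Using this in \eqref{E:fast} gives $f(t_0)\le C\eps(r(0)+d)$. Hence $N(t_0)\le C(r(0)+d)$, and \eqref{E:Nbound} proves (a).

\emph{Step 4 (Exact convergence).}
Now let $d=0$. If $N$ vanishes at some time, it remains zero by \eqref{E:fast}. Otherwise, by Step 1, either $N$ decays exponentially for all time, or the solution is eventually settled with $N=m$. In the latter case Proposition~\ref{prop_step} applies at all late samples, because $\Delta=0$. There are two possibilities.

If $\sum_k\alpha_k<\infty$, then $\rho>0$ and $\alpha_k\to0$, which means that $m_k\to0$. If $\sum_k\alpha_k=\infty$, then \eqref{E:rec_q2} gives $\limsup_kq_k\le C_3\eps$. The factor in \eqref{E:rec_m} is then eventually at most $(1+\kappa)/2$, and again $m_k\to0$. In both cases $r(t)\to0$.
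\end{IEEEproof}

\begin{remark}
For $\rho=0$ and no disturbances, \eqref{E:ISS} is a global exponential stability estimate, but the law is undefined where a pilot and the local mismatch both vanish. For $\rho>0$, the law is locally Lipschitz on the orbit as well. In that case we prove global attraction and the bound \eqref{E:ISS}, which permits an excursion of order $\rho$. We do not claim Lyapunov stability for $\rho>0$.
\end{remark}

\subsection{One Law for All Networks}

The threshold $\eps_0$ is the only quantity in the design that depends on the network. Each controller can get below it without knowing it.

\begin{theorem}\label{thm_universal}
Fix $G_0>0$, $\rho\ge0$, and distinct positive tags. Add to \eqref{E:osc}--\eqref{E:law} the local gain dynamics
\begin{equation}\label{E:gain}
\dot\eps_i=-\tfrac14\eps_i^5,\qquad\eps_i(0)>0\ \text{arbitrary}.
\end{equation}
Suppose that $n\equiv0$ and $\Delta=0$. Then $r(t)\to0$ for every network \eqref{E:net}, all setpoints satisfying Assumption~\ref{ass_unique}, and every initial state (with all $\sigma_i(0)>0$ if $\rho=0$).
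\end{theorem}

\begin{IEEEproof}
We have $\eps_i(t)=(t+\eps_i(0)^{-4})^{-1/4}$. For $|s-t|\le g\,\eps_1(t)^{-2}$, the difference $|\eps_i(s)-\eps_1(t)|$ is at most of order $t^{-3/4}$ as $t\to\infty$, whereas $\eps_1(t)^2$ is of order $t^{-1/2}$. So, for all large $t$, condition \eqref{E:tol} holds on this window with $\eps=\eps_1(t)\le\eps_0$. In particular, \eqref{E:fast} holds at all large times with $\eps=\eps_1(t)$. We consider only such times and may assume that $m+f$ does not vanish.

Since $|\dot\eps_1|/\eps_1=\eps_1^4/4$, Step 1 of the preceding proof applies to the ratio $f/(\eps_1m)$. If $f>C_1\eps_1m$ for all large $t$, then $f$ decays exponentially by \eqref{E:fdecay}. As $1/\eps_1$ grows only polynomially, $r\to0$.

Otherwise $f\le C_1\eps_1m$ from some time on. Take a later time $t_0$, large enough that the windows below lie in this range, and set $t_{k+1}=t_k+\eps_1(t_k)^{-2}$. With $\eps=\eps_1(t_k)$, the solution is settled on $[t_k-g\eps^{-2},t_{k+1}]$. By Proposition~\ref{prop_step}, the samples at the times $t_k$ satisfy \eqref{E:rec_q} and \eqref{E:rec_m} with $\eps_0$ in place of $\eps$. The two cases in Step 4 of the preceding proof now give $r\to0$.
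\end{IEEEproof}

\subsection{Convergence of the Machines}

Let the setpoints come from a steady state of the uncontrolled system, as in Remark~\ref{rem_orbit}. Consider \eqref{E:SG} with $V_i=e^{j\bar\omega t}\bar V_i$, written in the frame that rotates at $\bar\omega$. This is the autonomous single-machine infinite-bus (SMIB) system of machine $i$. The given steady state is one of its equilibria, which we call the desired equilibrium.

\begin{assumption}\label{ass_SMIB}
Each SMIB system has finitely many equilibria and a $C^1$ function that strictly decreases along all nonconstant trajectories. At every equilibrium other than the desired one, the Jacobian has an eigenvalue with positive real part.
\end{assumption}

\begin{lemma}\label{lem_SMIB}
Suppose that the static accelerating torque of a machine has a negative derivative with respect to the rotor angle at the desired equilibrium. Keep $T_m-D\bar\omega$ and the other parameters fixed. Then the machine satisfies Assumption~\ref{ass_SMIB} for all sufficiently large $D$.
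\end{lemma}

Results of this type are known~\cite{barabanov,natarajan}. Appendix~\ref{app_SMIB} gives a short proof of the form needed here.

\begin{corollary}\label{cor}
Let the setpoints be as in Remark~\ref{rem_orbit}, and let Assumptions~\ref{ass_unique} and~\ref{ass_SMIB} hold. Consider the setting of Theorem~\ref{thm_fixed}(b) or Theorem~\ref{thm_universal}. For every initial state of the network and controllers, and almost every initial state of the machines, the state of \eqref{E:SG}, \eqref{E:net} converges to the orbit of the given steady state, and $\gamma(t)\to0$.
\end{corollary}

\begin{IEEEproof}
\emph{Step 1 (Convergence to an equilibrium).}
The voltage $V_i(t)$ does not depend on the machine states, and $\zeta_1^*V_i\to\bar V_i$. The machine state is bounded, because
\[
\frac{d}{dt}\Big(\tfrac12J_i\omega_i^2+\tfrac12L_i|I_i|^2\Big)=-D_i\omega_i^2+T_{m,i}\omega_i-R_i|I_i|^2+\langle I_i,V_i\rangle .
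\]
In the frame of $\zeta_1$, the machine is the SMIB system with an additive input that tends to zero. By Gr\"onwall's inequality, its trajectory is an asymptotic pseudotrajectory of the SMIB flow. This means that, on late time windows of any fixed length, it follows an SMIB trajectory with an error that tends to zero. If a flow has a strict Lyapunov function and finitely many equilibria, then every precompact asymptotic pseudotrajectory converges to an equilibrium~\cite[Corollary~6.6]{benaim}.

\emph{Step 2 (Excluding the other equilibria).}
Let $\mathbf G$ be the Jacobian at an undesired equilibrium, in local coordinates. Choose $\chi>0$ smaller than every positive real part of its eigenvalues. Solving Lyapunov equations on the stable and unstable subspaces of $\mathbf G-\chi\mathbf I$ gives a symmetric matrix $\mathbf Q$ with $\mathbf G^\tran\mathbf Q+\mathbf Q\mathbf G\succ2\chi\mathbf Q$, and a vector $p_0$ with $p_0^\tran\mathbf Qp_0>0$.

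Take two solutions with the same input that stay in a small closed ball around the equilibrium for all $t\ge k$, where $k$ is an integer. Their difference $p$ satisfies $\frac{d}{dt}p^\tran\mathbf Qp\ge2\chi\,p^\tran\mathbf Qp$. Since $p$ is bounded, $p(k)^\tran\mathbf Qp(k)\le0$. The closed set of values of such solutions at time $k$ therefore meets each line parallel to $p_0$ at most once, and so has measure zero. The flow from time $0$ to time $k$ is a diffeomorphism onto its image. Taking the union over $k$ and over the undesired equilibria gives a null set of initial states.

Outside this set, the machine converges to the desired equilibrium. By \eqref{E:gamma}, $\zeta_1^*\gamma_i\to\bar I_i+G_0(\bar E_i-\bar V_i)=0$.
\end{IEEEproof}

\section{Examples}\label{sec_examples}

Consider first two generators joined by one line. The sum \eqref{E:tree} has a single term, so the theorems apply to every steady state with nonzero voltages. The $R/X$ ratio is arbitrary, and the angle across the line may exceed $90^\circ$. For instance, take $G_0=1$, shunt admittances $1+j$, and line admittance $1-j$. Then
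\[
\mathbf H=\frac1{9+2j}\begin{bmatrix}3&1-j\\1-j&3\end{bmatrix}.
\]
A one-way signal is shifted by about $-57.5^\circ$. This shift is absent from the averaged reference dynamics, which for $\rho=0$ read
\[
a_2'=(1-|a_2|^2)\frac{2+9a_2}{340}-a_2 .
\]
Their fixed point $a_2^\circ\approx0.006$ is real and positive, so bus $2$ recovers the phase reference of the slack. Its small size also shows that the constants in \eqref{E:law}, which were chosen to keep the proof short, give slow convergence.

The second example shows that Assumption~\ref{ass_unique} cannot simply be dropped. Consider a ring of $g\ge3$ generator buses with identical lines and shunts. The profiles $\bar V_i=e^{2\pi ji/g}$ and $\bar V_i=e^{-2\pi ji/g}$ are eigenvectors of $\mathbf Y$ with the same eigenvalue. They define different orbits, with power circulating in opposite directions. Yet they have the same power and voltage magnitude at every terminal. A feedback built from these local data is the same for both orbits, so it cannot make each of them globally attractive. Accordingly, the sum \eqref{E:tree} vanishes.

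\section{Conclusion}\label{sec_concl}

We showed that an unconstrained current injection at each generator can synchronize any linear lossy RLC network of the form \eqref{E:net} from every initial condition, whenever the local setpoints determine a unique steady state with nonzero terminal voltages. No communication link, shared phase reference, network model, or steady-state angle is needed. Convergence is exact for ideal measurements and equal oscillator frequencies. With a small fixed gain, the error remains bounded under noise and small drift. The slack absorbs any power imbalance, so the law does not provide droop power sharing. Adding such sharing, treating nonlinear loads at uncontrolled buses, respecting converter limits, and obtaining practical convergence rates remain open.

\appendices

\section{Proof of Lemma~\ref{lem_fast}}\label{app_fast}

\begin{IEEEproof}
By \eqref{E:tol}, we have $\|n\|\le\eps d$ and $\Delta(1+m)\le\eps^3(d+m)$.

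\emph{Step 1 (Rates of the slow variables).}
Since $2\eps_i\sigma_i|e_i|\le\sigma_i^2+\eps_i^2|e_i|^2$, equation \eqref{E:u} gives $|\dot u_i|\le\eps_i/2+\eps_i^2$. Also $|\dot b_i|\le2\Delta$. Hence $\|\dot{\mathbf A}\|\le C\eps$ on the entire state space. By \eqref{E:expand}, $\|e\|+\|z\|\le C(m+f+d)$. From \eqref{E:w},
\[
\dot v_i=-\eps_i^2a_i\zeta(P_ie_i-k_i^*z_i)+O\big(\Delta(1+m)\big).
\]
This and \eqref{E:sigma} prove the second inequality in \eqref{E:fast}. It follows that $\|\dot\pi\|\le C\eps(m+f+d)$, which gives \eqref{E:rates} for $h=0$. For $h\ge1$, the vectors $x^{(h)}$ and $e^{(h)}$ are obtained from $e^{(0)}$ by applying $h$ factors $\frac12\mathbf A^*$ and constant matrices of norm at most one. The product rule gives \eqref{E:rates}.

\emph{Step 2 (Network energy).}
By \eqref{E:net} and \eqref{E:gamma}, $\boldsymbol\Lambda\dot X=-\mathbf FX+G_0\mathbf B(E-n)$. Substitute \eqref{E:frame}, \eqref{E:expand}, and the identity $jp\bar\omega\boldsymbol\Lambda\mathbf T_p=-\mathbf F\mathbf T_p+G_0\mathbf B$. This gives
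\[
\boldsymbol\Lambda\dot\eta=-\mathbf F\eta+\tfrac12G_0\zeta^{-2}\mathbf B\mathbf A^*\mathbf B^\tran\eta+\phi,
\]
where
\[
\phi=G_0\mathbf B\big(\tfrac12\zeta^{-2}\mathbf A^*-\mathbf I\big)n-j\Delta_1\zeta\boldsymbol\Lambda\bar X
-\boldsymbol\Lambda\sum_{h\ge0}\zeta^{1-2h}\mathbf T_{1-2h}\big(\dot x^{(h)}+j(1-2h)\Delta_1x^{(h)}\big).
\]
The bound \eqref{E:rates} justifies termwise differentiation and shows that $\|\phi\|\le C\eps(m+f+d)$. Since $\mathbf S$ is skew-symmetric and $\|\mathbf A\|\le1$,
\[
\tfrac12\frac{d}{dt}f^2\le-\eta^*\mathbf R\eta-\tfrac12G_0\|\mathbf B^\tran\eta\|^2+\langle\eta,\phi\rangle\le-\mu f^2+C\eps f(m+f+d).
\]
This proves the first inequality in \eqref{E:fast} where $f>0$. On the set where $f=0$, we have $\dot f=0$ almost everywhere.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem_demod}}\label{app_demod}

\begin{IEEEproof}
For a real phase $\Theta$ and a constant $\Omega\ne0$, integration by parts over an interval of length at most one gives
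\begin{equation}\label{E:parts}
\Big|\int F\exp(j\Theta)\,d\tau\Big|\le\frac{(2+\sup|\Theta'-\Omega|)\sup|F|+\sup|F'|}{|\Omega|}.
\end{equation}

\emph{Step 1 (Removing the carrier).}
On a settled interval, the terms in \eqref{E:expand} that contain $\eta$ or $n$ are $O(\eps m)$. Insert the two series into the left-hand sides of \eqref{E:oneway} and \eqref{E:round}. Each resulting term has the form $F\zeta^{2p}$ with an integer $p$. For the term of index $h$, we have $F=O(2^{-h}m)$. Moreover, $F'=O((h+1)2^{-h}m/\eps)$, by \eqref{E:rates} and $\psi_l'=O(1/\eps)$.

If $p\ne0$, apply \eqref{E:parts} with $\Omega=2p\bar\omega/\eps^2$ and $|\Theta'-\Omega|\le2|p|\eps$. The integral is $O((h+1)2^{-h}\eps m)$, which is summable over $h$. Only the terms with $p=0$ remain. Using $\mathbf H_{-1}=\mathbf H^*$, whose $(i,l)$ entry is $H_{il}^*$, we obtain
\begin{gather*}
\zeta^*e\simeq e^{(0)},\qquad\zeta^*e_i\,b_l^*\cos\psi_l\simeq e_i^{(0)}b_l^*\cos\psi_l,\\
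b_i(\zeta e_i)^*\cos\psi_i\simeq b_i\big(e_i^{(1)}\big)^*\cos\psi_i=\tfrac12\sum_lH_{il}\,a_l\,\big(e_l^{(0)}b_i^*\cos\psi_i\big)^*,\\
\zeta(\mathbf Pe-\mathbf K^*z)\simeq(\mathbf P\mathbf H^*-\mathbf K^*)x^{(1)}=\tfrac12\mathbf M^*\mathbf A^*e^{(0)}.
\end{gather*}

\emph{Step 2 (Removing the tags).}
By \eqref{E:tol}, $\psi_i'=\nu_i/\eps+O(1)$. The tags are positive and distinct. Hence \eqref{E:parts} applies with $|\Omega|\ge c/\eps$ to the phases $\psi_i$, $\psi_i+\psi_l$, and $\psi_i-\psi_l$ with $i\ne l$ in the last case. The amplitudes $v_i$ and $\sigma_ib_i$, and their derivatives, are $O(m)$, and $b_l'=O(\eps)$. Expanding $e^{(0)}=\mathbf Mv+\mathbf H\pi$ therefore gives
\[
e^{(0)}\simeq\mathbf Mv,\qquad e_i^{(0)}b_l^*\cos\psi_l\simeq\tfrac12H_{il}\sigma_l .
\]
This proves \eqref{E:oneway}. If $a'=O(1)$, then \eqref{E:mult} allows us to insert these relations into the last two relations of Step 1. The first of them becomes $\frac14\sigma_i\sum_lH_{il}H_{li}^*a_l$, which equals $\sigma_i(\mathbf Wa)_i$ by reciprocity. The second becomes $\frac12\mathbf M^*\mathbf A^*\mathbf Mv$.
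\end{IEEEproof}

\section{Proof of Lemma~\ref{lem_SMIB}}\label{app_SMIB}

\begin{IEEEproof}
We omit the machine index. In the rotating frame, let $\xi=\exp(j\delta)$ and $Z\coloneqq R/L+j\bar\omega$. The stator flux $\Psi\coloneqq LI+\lambda\xi$ satisfies $\dot\Psi=-Z\Psi+R\lambda\xi/L+\bar V$. Its static value is $\Psi_s\coloneqq(R\lambda\xi/L+\bar V)/Z$. With $\widetilde\Psi\coloneqq\Psi-\Psi_s$,
\[
J\ddot\delta+D\dot\delta=F(\delta)+\frac\lambda L\langle\widetilde\Psi,j\xi\rangle,\qquad
\dot{\widetilde\Psi}=-Z\widetilde\Psi-\frac{jR\lambda\xi}{LZ}\dot\delta,
\]
where $F(\delta)\coloneqq T_m-D\bar\omega+\frac\lambda L\langle\Psi_s,j\xi\rangle$ is the static accelerating torque. It is a constant plus a sinusoid. It vanishes with negative slope at the desired equilibrium, so it has exactly one other zero per period, where the slope is positive. At that zero, the characteristic polynomial of the Jacobian takes the negative value $-|Z|^2J^{-1}\,dF/d\delta$ at the origin. Hence it has a positive root.

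We construct the Lyapunov function by the Bakaev--Guzh procedure~\cite{leonov}. Let $\vartheta\coloneqq\int_0^{2\pi}F\big/\int_0^{2\pi}|F|$, so that $|\vartheta|<1$. The function
\[
\mathcal V\coloneqq\tfrac12J\dot\delta^2-\frac JD\dot\delta F(\delta)-2\int_0^\delta\big(F-\vartheta|F|\big)+\tfrac12|\widetilde\Psi|^2
\]
is $2\pi$-periodic in $\delta$. With a constant $C$ that is independent of $D$,
\[
\dot{\mathcal V}\le-(1-|\vartheta|)\Big(D\dot\delta^2+\frac{F^2}D\Big)-\frac RL|\widetilde\Psi|^2
+C\Big(\frac{\dot\delta^2}D+|\widetilde\Psi||\dot\delta|+\frac{|\widetilde\Psi||F|}D\Big).
\]
For large $D$, the right-hand side is negative definite in $(\sqrt D\,|\dot\delta|,\ |F|/\sqrt D,\ |\widetilde\Psi|)$. It therefore vanishes only at the two equilibria.
\end{IEEEproof}

\end{document}
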